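# OBNOXIOUS FACILITY LOCATION WITH METRIC SEPARATIONS: A CUBE-ROOT APPROXIMATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tamir's nonhomogeneous $p$-Maximin model without existing facilities. In this model $p$ facilities are placed anywhere on the edges of a connected graph, so as to maximize the smallest ratio between the distance of a pair and a separation prescribed for that pair. Tamir gave a 2-approximation for equal separations, and he proved NP-hardness using separations that obey the triangle inequality. We determine the exponent of the best polynomial time approximation ratio under this inequality.

Unless P = NP, the ratio $p^{1/3-\varepsilon}$ is unattainable for every $\varepsilon>0$, even on trees and with only three distinct separations. Conversely, we attain the ratio $O(p^{1/3})$ on trees and $O((p\log p)^{1/3})$ on general graphs. The same bounds hold with the number of edges in place of $p$. If the separations differ by at most a fixed factor $\Phi$, the best ratio on trees is $\Theta(\sqrt{\Phi})$ unless P = NP. With only two distinct separations, trees admit a constant ratio.

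**Key words.** location theory, obnoxious facilities, dispersion, hardness of approximation

**AMS subject classifications.** 90B80, 90C27, 68Q17, 68W25

## 1. Introduction

Throughout, $G=(V,E)$ is a connected simple graph with $n$ nodes and $m\ge 1$ edges of positive rational length. Each edge is regarded as a line segment. We write $A(G)$ for the set of all points on these segments, and $d$ for the shortest path distance on $A(G)$.

A set $F=\{1,\dots,p\}$ of $p\ge2$ mutually obnoxious facilities is to be located. A *placement* $X=(x_1,\dots,x_p)$ assigns a point of $A(G)$ to each facility. For each pair $i\ne j$ the input contains a positive rational number $w_{ij}=w_{ji}$, the *separation* desired for that pair. We put $w_{ii}=0$.

**The $p$-Maximin problem.** Find a placement maximizing

$$f(X)=\min_{i\ne j}\frac{d(x_i,x_j)}{w_{ij}}. \tag{1.1}$$

This is model (1.1) of Tamir [14] with $\beta_{ij}=1/w_{ij}$. As in his hardness results and his greedy heuristic, the terms for existing facilities are omitted, i.e., $\alpha_{ij}=\infty$. Let $z^*$ be the optimal value. An algorithm has *ratio* $\rho$ if it always returns a placement with $f(X)\ge z^*/\rho$. (In [14] this is called a $1/\rho$-approximation.)

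**The metric $p$-Maximin problem.** This is the case where $w_{ik}\le w_{ij}+w_{jk}$ for all $i,j,k$. It asks for a noncontracting embedding of the metric space $(F,w)$ into $A(G)$ at the largest possible scale. We use the notation

$$q=\min\{p,m\},\qquad \Phi=\frac{\max_{i\ne j}w_{ij}}{\min_{i\ne j}w_{ij}},$$

and call $\Phi$ the *spread*.

The metric problem contains two cases treated in [14].

The first is the homogeneous case, $\Phi=1$. Here the greedy heuristic, which repeatedly adds a farthest point, has ratio 2, and any constant ratio below $3/2$ is NP-hard [14, Thm. 2.4 and Prop. 2.1]. Run without regard to $w$, the heuristic has ratio $2\Phi$ on every instance. The discrete homogeneous problem is studied in [13]. Later work on the continuous problem [7], [9], [11] also uses one common separation.

The second is the case of a single edge. Tamir's proof that this case is NP-hard [14, Prop. 2.7] takes $w$ to be the distance function of a graph. For metric $w$ on a single edge, $z^*$ is the length of the edge divided by the length of a shortest Hamiltonian path of $(F,w)$. Hence the ratio $3/2$ is attainable [10].

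So a constant ratio is available when either the separations or the graph are trivial. It is natural to ask whether the same is true of the whole metric problem. We know of no earlier lower bound for it that exceeds a constant.

We show that it is not, unless P = NP, and that the correct order of growth is the cube root of $q$. Section 2 proves the lower bounds. Section 3 gives a polynomial algorithm with ratio $O(\min\{q^{1/3},\Phi^{1/2}\})$ on trees, and the same ratio up to a logarithmic factor on general graphs. Thus no exponent in §2 can be raised. Section 4 examines what happens when the assumptions are changed.

## 2. Lower bounds for the metric $p$-Maximin problem

We reduce from 3-Partition. The input consists of positive integers $B,a_1,\dots,a_{3k}$ with $B/4<a_i<B/2$ and $\sum_i a_i=kB$. The question is whether the $a_i$ can be divided into $k$ sets of sum $B$ each. This problem is NP-complete even when $B$ is bounded by a polynomial in $k$ [5]. Note that $B\ge3$.

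Placing clusters at widely separated scales is a familiar way to prove inapproximability; see [2], [8] and [3, Remark 1]. The obstacle here is that the long edges which separate the clusters are themselves available for locating facilities. The cost of overcoming this obstacle determines the exponent.

**The graph.** Fix an integer $L\ge2$ and a number $\gamma\in\{\frac12,2\}$, and let $N=4kBL^3$. A *depot* is a connected graph with a distinguished node, its *hub*, such that

- every point of the depot is within distance 1 of the hub, and
- some $N$ points of the depot are pairwise at distance at least $\gamma$.

For example, a star with $N$ unit edges is a depot with $\gamma=2$.

Join a root to nodes $v_1,\dots,v_{3k}$ by edges of length $L^2$. For each $i$ take $a_i$ new depots, called *group* $i$, and join their hubs to $v_i$ by edges of length $L$. There are $kB$ depots in total. The edges of length $L$ and $L^2$ form the *skeleton*.

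**The facilities.** There are $k$ *classes*. Each class consists of $B$ *teams*, and each team consists of $N$ facilities. Thus $p=4k^2B^2L^3$. For $i\neq j$ set

$$w_{ij}=\begin{cases}\gamma&\text{if $i,j$ are in the same team,}\\ 2L&\text{if they are in different teams of the same class,}\\ 2L^2&\text{if they are in different classes.}\end{cases}$$

This is an ultrametric, and in particular a metric.

**LEMMA 2.1.** *If the 3-Partition instance is solvable, then $z^*\ge1$. Otherwise $z^*\le (L+1)/L^2$.*

*Proof.* Given a solution, allot to each class the groups in one of the $k$ sets. Each class then has $B$ depots, one for each of its teams. Place each team at the $N$ separated points of its depot. Different depots are at least $2L$ apart, and depots of different groups are at least $2L^2$ apart. Hence $f(X)\ge1$.

Conversely, suppose that $f(X)>(L+1)/L^2$. Any two facilities are then more than $1/(2L)$ apart, so an edge of integer length $\ell$ carries at most $2L\ell$ of them. The whole skeleton carries at most

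$$2L(3kL^2+kBL)\le 3kBL^3<N$$

facilities. Therefore each team has a member located in a depot. Choose one such member as the *leader* of the team.

Two leaders are more than $2L(L+1)/L^2>2$ apart, so they lie in different depots. There are $kB$ leaders and $kB$ depots. Hence every depot contains exactly one leader.

Leaders from different classes are more than $2L+2$ apart, while any two points in the depots of one group are at most $2L+2$ apart. So all $a_i$ leaders in group $i$ come from one class. Assign $a_i$ to that class. Each class has $B$ leaders, so this assignment solves the 3-Partition instance. □

**THEOREM 2.2.** *Fix $0<\varepsilon<\frac13$ and $\Phi_0\ge 9$. Unless* P = NP, *no polynomial algorithm for the metric $p$-Maximin problem has any of the following ratios:*

(a) *$\max\{p,m\}^{1/3-\varepsilon}$ on trees;*

(b) *$\sqrt{\Phi_0}-2$ on trees, for instances of spread at most $\Phi_0$;*

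(c) *$n^{2/3-\varepsilon}$ on general graphs.*

*This holds even when $w$ is an ultrametric with three distinct separations.*

*Proof.* We have $1/(L-1)>(L+1)/L^2$. By Lemma 2.1, an algorithm whose ratio on the above instance is at most $L-1$ decides 3-Partition. The instance has polynomial size whenever $L$ is polynomial in $kB$ and the depots are as specified below.

(a) Use stars as depots, with $\gamma=2$. The graph is a tree with $m=3k+kB+p\le2p$. Take $L=(4kB)^{\lceil1/\varepsilon\rceil}$. Then

$$(2p)^{1/3-\varepsilon}\le 2kB\,L^{1-3\varepsilon}\le L/2\le L-1 .$$

(b) Use the same tree with $L=\lfloor\sqrt{\Phi_0}\rfloor$. The spread is $L^2\le\Phi_0$, and $\sqrt{\Phi_0}-2<L-1$.

(c) Let $r=\lceil\sqrt N\rceil$. Take the complete bipartite graph $K_{r,r}$, join a hub to all nodes on one side, and give every edge length $\frac12$. Every point is within distance 1 of the hub, and the midpoints of distinct edges are at least $\frac12$ apart. So this graph is a depot with $\gamma=\frac12$.

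With these depots $n=O((kBL)^{3/2})$. For $L$ as in (a),

$$n^{2/3-\varepsilon}=O(kB\,L^{1-3\varepsilon/2})=O(L/\sqrt{kB}).$$

This is at most $L-1$ once $kB$ exceeds a constant. □

*Remark* 2.3. Under the Exponential Time Hypothesis, the factor $p^{\varepsilon}$ in (a) can be replaced by a power of $\log p$. Suppose that a polynomial algorithm has ratio $O(p^{1/3}/\log^c p)$ on trees, and take $L=2^{\lceil (kB)^{1/c}\rceil}$. The ratio is then $O(L/(kB)^{1/3})$, so 3-Partition is decided in time $2^{O((kB)^{1/c})}$. Since 3-SAT reduces to instances with $kB$ polynomial in the length of the formula, this contradicts the hypothesis when $c$ is a sufficiently large constant.

## 3. A matching approximation algorithm

The construction of §2 needs three scales, and its smallest scale holds more than $L^3$ facilities and edges. Our algorithm works with only two scales. We show that whatever these two scales miss is small enough to be laid out along a few reserved paths, at a loss of about $q^{1/3}$.

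**Normalization.** Let $\ell$ be the largest edge length, let $w_{\max}$ be the largest separation, and put $z_0=\ell/(2pw_{\max})$. Half of a longest edge is a shortest path, and spacing the facilities evenly along it shows that $z^*\ge z_0$. The diameter of $A(G)$ is at most $m\ell$, so $z^*\le 2pmz_0$.

We try each value $z=2^jz_0$ with $0\le j\le\log_2(2pm)$ and keep the best placement found. A trial in which some step cannot be performed is discarded. One trial satisfies $z^*/2<z\le z^*$, and it suffices to analyze that one.

Divide the separations by $w_{\max}$ and the edge lengths by $zw_{\max}$. Every edge now has length at most $2p$, and there is a placement $X^*$, unknown to the algorithm, such that

$$\max_{i,j}w_{ij}=1,\qquad d(x_i^*,x_j^*)\ge w_{ij}\quad\text{for all } i,j. \tag{3.1}$$

By (3.1), $A(G)$ contains a shortest path of length 1. Consequently, for every point $x$ and every $r\le\frac12$, some shortest path of length $r$ starts at $x$. We call such a path a *ray* from $x$.

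An *$r$-net* is a set of points, pairwise at least $r$ apart, such that every point of $A(G)$ is at distance less than $r$ from the set. To find one, scan the edges in turn and repeatedly take the first point at distance at least $r$ from all points already taken. An $r$-net has at most $m(2p/r+1)$ points.

**Parameters.** Let $\kappa=6$ if $G$ is a tree, and $\kappa=8\lceil\log_2 4q\rceil$ otherwise. Define

$$s=\max\Big\{\kappa,\ \big\lceil\min\{(\kappa q)^{1/3},\,2(\kappa\Phi)^{1/2}\}\big\rceil\Big\},$$

$$g=\frac1s,\qquad \delta=\frac{\kappa}{s^2},\qquad \mu=6\kappa g=6s\delta .$$

Since $\kappa\le s\le\kappa q$, we have $\delta\le g\le q\delta$.

Put $t=0$ if $s^2\ge4\kappa\Phi$, and $t=\lfloor 2q/s\rfloor$ otherwise. In the second case $s^3\ge\kappa q$. Thus in both cases

$$t\mu\le 12s. \tag{3.2}$$

Fix a $\delta$-net $Z$, whose points we call *sites*, and a $g$-net $Y$. A shortest path of length 1 contains more than $s/2$ points that are pairwise at least $2g$ apart. No two of them are at distance less than $g$ from the same point of $Y$. Hence

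$$|Y|\ge s/2. \tag{3.3}$$

Our goal is a placement with $f(X)=\Omega(1/s)$.

**Decomposing the facilities.** Trees and paths on $F$ are measured by $w$. We start with the observation behind the single edge case.

**LEMMA 3.1.** *Suppose that $F'\subseteq F$ has a spanning tree of length at most $W$, where $W>0$. Then $F'$ can be placed in polynomial time on any given shortest path of length $\lambda$, so that $d(x_i,x_j)\ge \lambda w_{ij}/(2W)$ for all $i,j\in F'$.*

*Proof.* Double a minimum spanning tree of $F'$ and take shortcuts. This gives a Hamiltonian path of length at most $2W$. Scale it onto the given path and apply the triangle inequality for $w$. □

Call a nonempty set of facilities a *string* if it has a Hamiltonian path of length at most $\mu$. The next lemma says that $X^*$ uses one string per site, with few exceptions. It is the source of the cube root.

**LEMMA 3.2.** *$F$ has a partition into strings with the following property. All but at most $t$ of the strings can be assigned to distinct sites, so that $d(x_i^*,u)<2\delta$ whenever $i$ belongs to the string assigned to $u$.*

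*Proof.* We first divide $F$ into *bunches*. For each facility $i$ fix an edge containing $x_i^*$.

If $x_i^*$ is at distance less than $\delta$ from an end of this edge, measured along the edge, put $i$ in the *end bunch* of that edge and that end. (Choose one end if both qualify.) Otherwise take a site $u$ with $d(x_i^*,u)<\delta$. A shortest path from $x_i^*$ to $u$ stays inside the edge, and we put $i$ in the *own bunch* of $u$.

In $X^*$ each bunch lies on a segment of one edge, of length at most $2\delta$. By (3.1), listing the bunch in its order along this segment gives a Hamiltonian path of length at most $2\delta$.

Attach each own bunch to its site. Attach each nonempty end bunch to a site at distance less than $\delta$ from the corresponding node. Let $b_u$ be the number of end bunches attached to $u$. Then

$$\sum_{u\in Z} b_u\le\min\{p,2m\}\le2q .$$

Every facility $i$ attached to $u$ has $d(x^*_i,u)<2\delta$. So any two facilities attached to $u$ have separation less than $4\delta$. By concatenating paths, any $s$ or fewer bunches attached to $u$ have a Hamiltonian path of length at most $2\delta s+4\delta s=\mu$.

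The facilities attached to $u$ therefore split into at most $\lceil(1+b_u)/s\rceil=1+\lfloor b_u/s\rfloor$ strings. Assign one of these, if there are any, to $u$. At most $\sum_u\lfloor b_u/s\rfloor\le\lfloor2q/s\rfloor$ strings remain unassigned.

Finally, suppose that $s^2\ge4\kappa\Phi$. Then $4\delta\le1/\Phi$, which is the smallest separation. So at most one facility is attached to each site, and no string remains unassigned. □

The strings depend on $X^*$, so the algorithm needs a computable substitute. We obtain it by cutting a minimum spanning tree and applying Hall's theorem, following the method of Even et al. [4]; see also [6].

**LEMMA 3.3.** *In polynomial time one can find at most $p$ trees on subsets of $F$, called chunks, which cover $F$ and have length at most $7\mu$ each, with the following property. For every partition of $F$ into strings, the chunks can be matched to distinct strings so that each chunk meets its string.*

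*Proof.* Let $T$ be a minimum spanning tree of $(F,w)$, and delete its edges longer than $\mu$. By the minimality of $T$, two facilities with separation at most $\mu$ remain in the same component. So every string lies within one component.

A component of length less than $7\mu$ becomes a single chunk. Root each other component and proceed as follows.

Choose a vertex $v$ whose descendant subtree has length at least $2\mu$, while the subtrees of its sons have length less than $2\mu$. Each branch below $v$, consisting of a son's subtree and the edge to that son, has length less than $3\mu$. Hence some of these branches together have length in $[2\mu,5\mu)$. Make their union a chunk and remove it, keeping $v$. What remains is a tree of length more than $2\mu$. Repeat until the remainder has length less than $7\mu$, and make it the last chunk.

The chunks are edge-disjoint, though they may share vertices.

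It suffices to check Hall's condition within one component, and it is trivial for a component that is a single chunk. Consider $h\ge1$ chunks from any other component. Their edge set $E'$ has length at least $2h\mu$. Suppose that they meet exactly $r$ strings.

Let $H$ be the union of Hamiltonian paths of these strings, each of length at most $\mu$. Scan the edges of $E'$, and add an edge to $H$ whenever it joins two different components of $H$. At most $r-1$ edges are added, so $H$ ends with length at most $(2r-1)\mu$.

The ends of every edge of $E'$ are now connected in $H$. Thus $(T\setminus E')\cup H$ is connected and spans $F$. The minimality of $T$ gives $2h\mu\le(2r-1)\mu$, so $h\le r$.

The partition of $F$ into singletons shows that there are at most $p$ chunks. □

**Decomposing the graph.** Next we group the sites into well separated sets. It is not enough to retain many sites overall. Each discarded site must be compensated for by a nearby retained one. For general graphs we use ball growing [1]. For trees we combine a layering of the kind used in [12] with König's theorem.

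**LEMMA 3.4.** *In polynomial time one can partition $Z$ into districts $D_1,\dots,D_h$, and find nonempty cores $P_a\subseteq D_a$, such that*

(i) *sites in different cores are at least $g$ apart;*

(ii) *every district has diameter at most $\kappa g$;*

(iii) *$2|P_a|\ge\min\{|D_a|,p\}$ for every $a$.*

*Proof.* Suppose first that $G$ is a tree. Root it, and let the depth of a point be its distance from the root. Layer $j$ consists of the sites with depth in $[jg,(j+1)g)$. The *anchor* of such a site is the point at depth $\max\{0,(j-1)g\}$ on its path to the root. A *cell* consists of the sites of one layer that have the same anchor.

Every cell has diameter less than $4g$. Two sites in different cells of the same layer are at least $2g$ apart, since the path between them passes through both anchors.

Say that two sites *conflict* if they lie in different cells and are less than $g$ apart. Conflicting sites lie in consecutive layers, so the conflict graph is bipartite. By König's theorem we can compute a maximum independent set $I$, together with a matching of $Z\setminus I$ into $I$.

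Let the cores be the nonempty intersections of $I$ with the cells. The district of a core consists of the core and the sites matched to it. Then (i) holds, every district has diameter less than $6g$, and $|D_a|\le2|P_a|$.

Now suppose that $G$ is not a tree. Choose a site $u$ that is not yet in a district. Let $S_j$ be the set of such sites at distance at most $jg$ from $u$. Take the least $j\ge0$ for which

$$|S_{j+1}|\le2|S_j|\quad\text{or}\quad|S_j|\ge p .$$

Make $S_j$ a core and $S_{j+1}$ its district, and repeat with the remaining sites. Properties (i) and (iii) are immediate.

For (ii) we show that $j<J$, where $J=\kappa/2$. Note that $J\ge8$ and $2^{J/2}\ge16q^2$. If $j\ge J$, then

$$2^{J-1}\le|S_{J-1}|<p\qquad\text{and}\qquad |S_J|>2^J. \tag{3.4}$$

The first part of (3.4) gives $p>q$, so $q=m$. A ball of radius $Jg$ meets each edge in a union of at most three segments, each of length at most $2Jg$. Since $g\le q\delta$,

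$$|S_J|\le3m(2Jg/\delta+1)\le 9Jq^2<2^{J/2}\cdot2^{J/2}.$$

This contradicts the second part of (3.4). □

We also need room for the exceptional strings of Lemma 3.2. It can be reserved without exhausting any core.

**LEMMA 3.5.** *In polynomial time one can find $|Y|$ shortest paths of length $g/10$, called tracks, and sets $Q_a\subseteq P_a$ with $2|Q_a|\ge|P_a|$, such that each track is at distance at least $g/10$ from every other track and from every site in $\bigcup_aQ_a$.*

*Proof.* For each $y\in Y$ take a ray of length $4g/10$ from $y$. Its first and last quarters are the two *candidates* of $y$. A candidate *blocks* the core sites at distance less than $g/10$ from it.

The two candidates are $2g/10$ apart, so they block disjoint sets. Both sets lie in the open ball of radius $g/2$ about $y$. These balls are pairwise disjoint, and by Lemma 3.4(i) each of them meets at most one core.

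For each $y$ choose as the track a candidate that blocks no more sites than the other. Let $Q_a$ consist of the sites of $P_a$ that no track blocks. The sites blocked by the rejected candidate all survive. They are at least as many as the sites lost at $y$, and they belong to the same core. Hence $2|Q_a|\ge|P_a|$.

Different tracks are at least $g-8g/10$ apart. □

**Assigning chunks to cores.** We use the following theorem of Chakrabarty, Krishnaswamy, and Kumar on the heterogeneous capacitated $k$-center problem with soft capacities.

**THEOREM 3.6** ([3, Thm. 1.4]). *There are an absolute constant $C_0\ge1$ and a polynomial algorithm with the following property. The input is a finite metric space $U$ and positive integers $c_1,\dots,c_r$. Suppose that $U$ can be partitioned into possibly empty sets $U_1,\dots,U_r$ of diameter at most $R$, with $|U_a|\le c_a$. Then the algorithm finds a partition into possibly empty sets $U'_1,\dots,U'_r$ of diameter at most $C_0R$, with $|U'_a|\le3c_a$.*

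The theorem in [3] approximates the optimal radius within a constant, while exceeding the capacities by any fixed factor greater than 2. We have taken this factor to be 3, allowed every point of $U$ as a center, and passed from radii to diameters.

We apply it to the set of chunks. For distinct chunks $K,K'$ let

$$\hat w(K,K')=\max\{w_{ij}\mid i\in K,\ j\in K'\},$$

and let $\hat w(K,K)=0$. This is a metric.

**LEMMA 3.7.** *Take the capacities $4|Q_1|,\dots,4|Q_h|$, together with $t$ further capacities equal to 1. With these capacities the chunks satisfy the hypothesis of Theorem 3.6 for $R=15\mu$.*

*Proof.* Use Lemma 3.3 to match the chunks to the strings of Lemma 3.2. At most $t$ chunks are matched to unassigned strings. Give each of them its own unit capacity.

The other chunks correspond to distinct sites. Let $U_a$ be the set of those whose site is in $D_a$. Then

$$|U_a|\le\min\{|D_a|,p\}\le2|P_a|\le4|Q_a| .$$

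Any two chunks of $U_a$ contain facilities whose points in $X^*$ are within $2\delta$ of $D_a$. By (3.1) and Lemma 3.4(ii), the $\hat w$-distance between the two chunks is at most $14\mu+4\delta+\kappa g\le15\mu$. □

**ALGORITHM 3.8.**

*Step* 1. Compute the nets $Z$ and $Y$, the chunks, the cores, the tracks, and the sets $Q_a$.

*Step* 2. Apply Theorem 3.6 to the chunks, with the capacities of Lemma 3.7. Each $Q_a$ receives at most $12|Q_a|$ chunks. The unit capacities receive at most $3t$ chunks in total, which we call *overflow chunks*.

*Step* 3. Distribute the chunks received by $Q_a$ among its sites, at most 12 to a site. For each site, place the facilities of its chunks on a ray of length $\delta/20$ from that site, using Lemma 3.1.

*Step* 4. Let $F'$ be the set of facilities in overflow chunks. If $F'$ is nonempty, obtain a Hamiltonian path of $F'$ by doubling a minimum spanning tree, and let $\Lambda$ be its length. Cut the path into at most $|Y|$ subpaths, each of length at most $\Lambda/|Y|$. Place each subpath on its own track, using Lemma 3.1.

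*Step* 5. If a facility has received several locations, keep any one of them.

**THEOREM 3.9.** *The metric $p$-Maximin problem has a polynomial algorithm with ratio*

$$O\big(\min\{q^{1/3},\ \Phi^{1/2}\}\big)\quad\text{on trees,}$$

$$O\big(\min\{(q\log 2q)^{1/3},\ (\Phi\log 2q)^{1/2}\}\big)\quad\text{on general graphs,}$$

*where $q=\min\{p,m\}$. The implied constants are absolute.*

*Proof.* Since $1/\delta\le\kappa q^2$, the nets have polynomial size, and Algorithm 3.8 runs in polynomial time. It locates every facility, because the chunks cover $F$. Assuming (3.1), we show that $d(x_i,x_j)=\Omega(w_{ij}/s)$ for all $i\ne j$.

*Case* 1: *$x_i$ and $x_j$ are on the same ray of Step 3.* This ray carries at most 12 chunks, at mutual $\hat w$-distance at most $15C_0\mu$. Their union has a spanning tree of length at most $(84+165C_0)\mu=O(s\delta)$. The ray has length $\delta/20$, so Lemma 3.1 gives the claim.

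*Case* 2: *they are on the rays of two different sites of the same $Q_a$.* Then $d(x_i,x_j)\ge9\delta/10$, while $w_{ij}\le15C_0\mu=90C_0s\delta$.

*Case* 3: *they are on the same track.* We bound the length of a minimum spanning tree of $F'$. The overflow chunks have total length at most $21t\mu$. From each of them select a facility, and label it by a point of $Y$ within distance $g$ of its location in $X^*$.

Selected facilities with the same label have separation at most $2g\le\mu$. Connecting those with equal labels therefore costs at most $3t\mu$ in total. Connecting the different labels costs at most $|Y|$, since no separation exceeds 1. By (3.2) and (3.3), the minimum spanning tree has length at most

$$24t\mu+|Y|\le288s+|Y|\le577|Y| .$$

Hence every subpath in Step 4 has length at most 1154. A track has length $1/(10s)$, so Lemma 3.1 gives the claim.

*Case* 4: *all other pairs.* Rays belonging to different cores are at least $g-\delta/10$ apart. A ray and a track are at least $g/10-\delta/20$ apart. Two tracks are at least $g/10$ apart. Since $\delta\le g$, we get $d(x_i,x_j)\ge g/20\ge w_{ij}/(20s)$.

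Undoing the normalization, we obtain a placement of value $\Omega(z/s)=\Omega(z^*/s)$. For trees $\kappa=6$, and the stated ratio follows.

For general graphs $\kappa=O(\log 2q)$, and hence $\kappa=O((\kappa q)^{1/3})$. If $\Phi\ge\kappa$, then also $\kappa\le(\kappa\Phi)^{1/2}$, and $s$ is within the stated bound. If $\Phi<\kappa$, use instead the greedy heuristic of [14]. Its ratio $2\Phi$ is at most $2\min\{\kappa,(\kappa\Phi)^{1/2}\}$. □

*Remark* 3.10. Since $q\le m\le n^2$, the ratio on general graphs is $O(n^{2/3}\log^{1/3}n)$, however many facilities there are. So all three parts of Theorem 2.2 have the best possible exponents, and part (b) is tight up to an absolute constant factor.

## 4. Related optimization models

We consider three changes to the setting of Theorem 2.2. The first shows that three distinct separations are needed for a polynomial lower bound.

**PROPOSITION 4.1.** *If the separations form a metric and take only two distinct values, there is a polynomial algorithm with ratio $O(1)$ on trees and $O(\log p)$ on general graphs.*

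*Proof.* Normalize as in (3.1), so that the two values are $1/\Phi$ and 1. If $\Phi<2$, the greedy heuristic has ratio at most 4.

Suppose that $\Phi>p$. Then $2/\Phi<1$, so $w_{ij}<1$ is an equivalence relation on $F$. By (3.1), $A(G)$ contains one point per equivalence class at mutual distance at least 1. The greedy heuristic finds equally many points at mutual distance at least $\frac12$. Space each class evenly along a ray of length $\frac18$ from its point. This gives $f(X)\ge\frac18$.

Suppose finally that $2\le\Phi\le p$. Let $\kappa=6$ for trees and $\kappa=8\lceil\log_24p\rceil$ otherwise. Put $\delta=1/(2\Phi)$ and $g=1/(2\kappa)$, and let $Z$ be a $\delta$-net. Lemma 3.4 holds for these parameters. Its proof for trees uses no relation between $g$ and $\delta$, and for general graphs the first part of (3.4) is now impossible.

Map each facility $i$ to a site nearest to $x_i^*$. This map is injective, because $2\delta=1/\Phi$. Two facilities mapped to the same district have separation less than $\kappa g+2\delta\le1$, hence equal to $1/\Phi$. So Theorem 3.6 applies to $(F,w)$ with capacities $2|P_a|$ and $R=2\delta$. It gives each core $P_a$ at most $6|P_a|$ facilities, with mutual separations at most $2C_0\delta$.

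Give at most six facilities to each core site, and space them evenly along a ray of length $\min\{\delta,g\}/4$ from it. Facilities of the same core are then at least $\min\{\delta,g\}/20\ge\delta/(20\kappa)$ apart. Facilities of different cores are at least $g/2$ apart. Thus $f(X)=\Omega(1/\kappa)$. □

Second, the guarantee of Theorem 3.9 depends on the freedom to use interior points of edges.

**PROPOSITION 4.2.** *Suppose that the facilities must be located at nodes. Unless* P = NP, *no polynomial algorithm for the metric problem on trees has ratio $2^{p+m}$.*

*Proof.* Use the tree of §2 with stars as depots, but with $N=3k+2$. Only $3k+1$ nodes lie outside the depots. So in any placement of positive value, every team has a member in a depot. The rest of the proof of Lemma 2.1 is unchanged. Now $p$ and $m$ do not depend on $L$, and we may take $L=2^{p+m}+1$, which has polynomially many bits. □

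Third, it depends on the triangle inequality. This follows from the standard connection between separation constraints on a line and graph coloring.

*Remark* 4.3. Let $H$ be a graph on $F$ with chromatic number $\chi$. Put $w_{ij}=1$ on its edges and $w_{ij}=1/p$ on the other pairs, and let $G$ be a single unit edge. Spreading the color classes over alternate intervals of length $1/(2\chi)$ shows that $z^*\ge1/(2\chi)$. Conversely, a placement of value $z>0$ yields a coloring with at most $1/z+1$ colors. By the inapproximability of the chromatic number [15], the ratio $p^{1-\varepsilon}$ is therefore NP-hard to attain for unrestricted separations.

## 5. Summary

We have studied the continuous $p$-Maximin problem (1.1) with separations that satisfy the triangle inequality. The table lists the ratios that are excluded unless P = NP, and those attained in polynomial time.

| Graphs | Parameter | Excluded | Attained |
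|---|---|---|---|
| trees | $q=\min\{p,m\}$ | $q^{1/3-\varepsilon}$ | $O(q^{1/3})$ |
| general | $q$ | $q^{1/3-\varepsilon}$ | $O((q\log 2q)^{1/3})$ |
| general | $n$ | $n^{2/3-\varepsilon}$ | $O(n^{2/3}\log^{1/3}n)$ |
| trees | spread at most a fixed $\Phi\ge9$ | $\sqrt\Phi-2$ | $O(\sqrt\Phi)$ |

The lower bounds use only three distinct separations. With two, the ratio drops to a constant on trees and to $O(\log p)$ on general graphs.

We do not know whether the logarithmic factors for general graphs are necessary. In particular, for a fixed spread $\Phi$ on general graphs, our results place the best constant ratio only between $\sqrt\Phi-2$ and $2\Phi$.
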